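# Exact Recovery and Its Limits in Empirical Bayes Linked Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linked matrix decomposition divides the signal in a grid of matrices into low-rank modules, each shared by some of the row sets and column sets. The empirical variational Bayes method EV-BIDIFAC selects these modules by minimizing a nonconvex free energy. We study when its global minimizers select correctly, for any fixed grid and with no bound on the fitted ranks. When the number of features $M$ is much larger than the number of samples $N$, the method's own model exhibits a phase transition. If $M\ll N^2\log N$, each component is recovered in its true module above the sharp single-matrix threshold, and no false component is selected. If $M\gg N^2\log N$, the ranks of strong overlapping modules are wrong with probability tending to one, and shared signal can be reported as entirely specific. One term of the free energy causes this failure. Deleting it gives a criterion, still without tuning parameters, that recovers the modules however large $M$ is, even when their scores are correlated. When $M$ and $N$ are comparable, EV-BIDIFAC recovers all module ranks without orthogonality, at a signal strength of optimal order.

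## 1 Introduction

Molecular studies often measure several sets of features on several cohorts. The data then form a grid of matrices linked by rows and by columns, and a central question is which patterns of variation are common to which matrices. A low-rank decomposition answers this by assigning each pattern to a submatrix. An assignment to tumor samples alone, for example, is read as evidence that the pattern is specific to cancer. The value of such a decomposition depends on these assignments being correct.

Decompositions for matrices linked along one dimension include JIVE (Lock et al., 2013) and SLIDE (Gaynanova and Li, 2019). Recent theory in that setting concerns mainly spectral procedures. It includes minimax rates for a shared subspace (Yang and Ma, 2025; Song et al., 2026) and exact asymptotics for combining singular vectors (Baharav et al., 2025). For matrices linked along both dimensions, BIDIFAC and BIDIFAC+ (Park and Lock, 2020; Lock et al., 2022) use nuclear norm penalties.

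Lock (2024) replaced those penalties with an empirical variational Bayes objective. In simulations the resulting method, EV-BIDIFAC, set all 400 empty modules to zero and missed only weak ones. That article discusses uniqueness of the decomposition but gives no recovery guarantee, and we know of none since. For one matrix, Nakajima et al. (2015) proved rank recovery from a closed form for the minimizer. No such form is known for linked matrices, where overlapping modules compete for the same signal and can cancel one another.

In this article we prove recovery theorems for the global minimizers of the EV-BIDIFAC objective. With many features we find the sharp signal threshold (Theorem 3), the dimension at which the method breaks down (Theorem 4 and Corollary 5), and a correction (Theorem 6). With comparable dimensions we prove exact rank recovery for deterministic, nonorthogonal signals (Theorem 7).

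Several ideas have precedents. The preference of factorized posteriors for orthogonal factors was described by Ilin and Valpola (2005) and Turner and Sahani (2011). Our corrected criterion is a penalized likelihood in the spirit of Schwarz (1978), for a covariance model like that of De Vito et al. (2019); see Nguyen and Hirose (2026) for consistency of such criteria in ordinary factor analysis. The proof of Theorem 7 uses the change of measure familiar from PAC-Bayes bounds (Catoni, 2007). It also uses the gap between the mean-field and exact free energies, which underlies the TAP correction (Fan et al., 2021).

## 2 Notation and Setting

The data $X: M\times N$ consist of blocks $X_{ij}: M_i\times N_j$ for $i=1,\dots,I$ and $j=1,\dots,J$. We write $X_{i\bullet}$ for row set $i$, $\mathbf I$ for an identity matrix, and $\|\cdot\|$ for the Euclidean or operator norm.

A *module* $k$ is a pair of nonempty sets $R_k\subseteq\{1,\dots,I\}$ and $C_k\subseteq\{1,\dots,J\}$. All $K=(2^I-1)(2^J-1)$ modules are allowed. Module $k$ covers a submatrix with dimensions
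$$m_k=\sum_{i\in R_k}M_i,\qquad n_k=\sum_{j\in C_k}N_j .$$
Modules are partially ordered by $k\preceq l$ if $R_k\subseteq R_l$ and $C_k\supseteq C_l$.

A *component* is a rank-one matrix that is assigned to a module and vanishes outside it. True components are indexed by $a$ and fitted components by $b$. They inherit the notation of their modules, as in $R_a$, $m_b$ and $b\preceq a$. A second subscript on a vector restricts it to a row set or column set. The data follow
$$X=S+E,\qquad S=\sum_{a=1}^r\lambda_a g_af_a^T, \tag{1}$$
with $\lambda_a>0$ and $r_k$ components in module $k$. The matrix is fully observed and has been scaled to unit noise variance.

Throughout, $I$, $J$, the $r_k$ and $\delta\in(0,1)$ are fixed, with $M_i\ge\delta M$ and $N_j\ge\delta N$. The letters $c,C$ denote positive constants that do not depend on the dimensions and may change from line to line.

## 3 Single-matrix results

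For $Y: m\times n$, let $U$ and $V$ have $\min(m,n)$ columns. Each column has a centered spherical normal prior with its own variance, and a zero variance removes the column. Empirical variational Bayes minimizes
$$E_q\|Y-UV^T\|_F^2+2\,\mathrm{KL}(q\,\|\,p_\tau)$$
over the prior variances $\tau$ and all laws $q$ under which $U$ and $V$ are independent. Define
$$\gamma(\theta)=\frac{\sqrt{(\theta^2+m)(\theta^2+n)}}{\theta},\qquad d(\theta)=\frac{\theta^2}{\gamma(\theta)},\qquad \kappa(\theta)=m\log\Big(1+\frac{\theta^2}m\Big)+n\log\Big(1+\frac{\theta^2}n\Big).$$
The function $d$ is an increasing bijection of $(0,\infty)$. Let $\bar\theta$ be the positive root of $\theta^2=\kappa(\theta)$. It satisfies $\bar\theta^4>mn$.

**Proposition 1** (Nakajima et al., 2013, 2015). *For each singular value $\gamma_h\ge\gamma(\bar\theta)$ of $Y$, let $\theta_h\ge\bar\theta$ solve $\gamma(\theta_h)=\gamma_h$. The minimum of the objective is $\|Y\|_F^2-\sum_h\{\theta_h^2-\kappa(\theta_h)\}$. At a minimizer, $E_q(UV^T)$ is obtained from an SVD of $Y$ by replacing these singular values with $d(\theta_h)$ and the others with zero. Terms with $\theta_h=\bar\theta$ may be kept or dropped.*

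If $m/n\to\infty$ and $\theta^4=w\,mn\log(m/n)$ for fixed $w$, then $\theta^2-\kappa(\theta)=\frac12(w-1+o(1))\,n\log(m/n)$. Hence
$$\bar\theta^4\sim mn\log(m/n). \tag{2}$$

## 4 The EV-BIDIFAC objective

EV-BIDIFAC gives each module its own factors $U^{(k)},V^{(k)}$, with priors as in Section 3, and takes all these factors to be independent under $q$. Up to a constant, twice its free energy is
$$F=E_q\Big\|X-\sum_kU^{(k)}V^{(k)T}\Big\|_F^2+2\,\mathrm{KL}(q\,\|\,p_\tau).$$
A *solution* is a global minimizer of $F$ over $q$ and $\tau$. Its modules are $\hat S^{(k)}=E_q(U^{(k)}V^{(k)T})$, with ranks $\hat r_k$. Put $\hat S=\sum_k\hat S^{(k)}$ and $\hat r=\sum_k\hat r_k$.

A *fit* is a finite list of components $d_bu_bv_b^T$ with unit vectors $u_b,v_b$ and $d_b>0$. Using the dimensions of the module of $b$, define $\theta_b$ by $d_b=d(\theta_b)$, and put $p_b=\theta_b^2-d_b^2+\kappa(\theta_b)$.

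**Proposition 2.** *Any fit with at most $\min(m_k,n_k)$ components in each module $k$ arises from some $(q,\tau)$ with*
$$F=\Big\|X-\sum_bd_bu_bv_b^T\Big\|_F^2+\sum_bp_b. \tag{3}$$
*A solution exists. The SVDs of the modules of any solution form a fit that satisfies (3) and $\theta_b\ge\bar\theta_b$. The restriction of $X-\hat S$ to module $k$ has the numbers $\gamma(\theta_b)-d_b$, $b\in k$, among its singular values.*

For a strong component, $p_b$ grows like $2(m_b+n_b)\log d_b$. The coefficient $m_b+n_b$ is additive over row sets and column sets. This additivity lets us compare a fit with the truth one set at a time. All proofs are in Appendix A.

## 5 Recovery with many features

Let $\Gamma_j$ be the Gram matrix of the vectors $(n_a/N_j)^{1/2}f_{aj}$ with $j\in C_a$. Put
$$s_a=\lambda_a^2/m_a,\qquad \ell=\log(M/N),\qquad \eta=(N\ell/M)^{1/2}.$$

**Assumption A.** $M/N\to\infty$. The scores $f_a$ are nonrandom unit vectors, and the eigenvalues of each $\Gamma_j$ are at least $\delta$. The entries of $E$, and the entries of the $\sqrt{m_a}\,g_a$ on the rows of their modules, are independent with mean zero, variance one and uniformly bounded sub-Gaussian norm.

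**Theorem 3.** *Under Assumption A, suppose that $\Gamma_j\to\mathbf I$ for each $j$ and that $\max_{a\ne a'}|f_a^Tf_{a'}|=o(\eta)$. Fix $\epsilon\in(0,1)$. With probability tending to one, every solution satisfies, for every module $k$,*
$$\#\{a\in k:\lambda_a\ge(1+\epsilon)\bar\theta_k\}\ \le\ \hat r_k\ \le\ \#\{a\in k:\lambda_a>(1-\epsilon)\bar\theta_k\}. \tag{4}$$
*If no ratio $\lambda_a/\bar\theta_a$ lies in $(1-\epsilon,1+\epsilon)$, then also*
$$\Big\|\sum_{b\in k}\theta_b^2v_bv_b^T-\sum_{a\in k:\,\lambda_a>\bar\theta_k}\lambda_a^2f_af_a^T\Big\|=o_P\big(\max_a\lambda_a^2\big). \tag{5}$$

The strengths $\lambda_a$ are unrestricted: they may be tied or of entirely different orders. Each component faces the threshold it would face if its submatrix were known and all other modules were removed. In particular, empty modules are estimated as zero at every signal strength.

The bound on the correlation between scores has the right order, as the next result shows for $s=1$.

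**Theorem 4.** *Under Assumption A, suppose all $s_a$ are within a constant factor of some $s\ge1$, and put $\rho^2=(N/M)\log(Ms/N)$. Suppose two components $a,a'$ in different modules have a row set in common, and $|f_a^Tf_{a'}|/\rho\to\infty$. With probability tending to one:*

1. *No solution has $\hat r_k=r_k$ for all $k$.*
2. *If $I=2$, $J=1$, and the signal has one shared component and one component specific to the first matrix, then every solution has shared rank zero and specific ranks two and one.*

Independent random scores have correlations of order $N^{-1/2}$. The two theorems therefore locate a phase transition within the model from which EV-BIDIFAC is derived.

**Corollary 5.** *Draw the factors of the $r$ true components from the normal priors of Section 4, with standard normal noise. Let $N\to\infty$ and $M/N\to\infty$.*

1. *If $M/(N^2\log N)\to0$, the conclusions of Theorem 3 hold for any prior variances.*
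2. *Suppose two nonzero modules contain a common block $X_{ij}$. Suppose also that, for each component, the product of $N$ and its two prior variances is within a constant factor of some common $s\in[1,M^C]$. Then the probability of recovering all module ranks tends to one if $M/(N^2\log N)\to0$, and to zero if $M/(N^2\log N)\to\infty$.*

Thus measuring more features on the same samples can destroy a correct decomposition, although the model is correctly specified.

## 6 A corrected criterion

Let $W_i=X_{i\bullet}^TX_{i\bullet}/M_i$. Consider a finite list of unit scores $v_b$, each supported on the columns of its module, with weights $t_b>0$. Define
$$\hat\Sigma_i=\mathbf I+\sum_{b:\,i\in R_b}t_bv_bv_b^T,\qquad L(\hat\Sigma)=\sum_iM_i\big\{\operatorname{tr}(\hat\Sigma_i^{-1}W_i)+\log\det\hat\Sigma_i\big\}.$$
Up to a constant, $L$ is twice the negative normal log-likelihood with the loadings of all modules integrated out together. Lemma 8 shows that $F$ behaves as $F^\circ+Q$, where
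$$F^\circ=L(\hat\Sigma)+\sum_bn_b\log\Big(1+\frac{m_bt_b}{n_b}\Big),\qquad Q=\sum_iM_i\Big\{\sum_{b:\,i\in R_b}\log(1+t_b)-\log\det\hat\Sigma_i\Big\}.$$

The term $Q$ is nonnegative, and it vanishes exactly when scores sharing a row set are orthogonal. It is the price of treating loadings as independent under $q$. For random scores it has order $M/N$, whereas an extra component costs order $N\log M$. This comparison explains Corollary 5 and suggests minimizing $F^\circ$ instead.

**Theorem 6.** *Under Assumption A, $F^\circ$ has a minimizer over all finite lists once $M/N$ is large. For any minimizer, let $\hat r_k$ be its number of components in module $k$, and put $\theta_b^2=m_bt_b$.*

1. *If $\Gamma_j\to\mathbf I$ for each $j$, the conclusions of Theorem 3 hold with no further condition on the scores or on $M$.*
2. *For arbitrary scores satisfying Assumption A, suppose $\lambda_a\ge(2/\delta)\bar\theta_a$ for all $a$. Then $\hat r_k=r_k$ for all $k$ with probability tending to one, and (5) holds.*

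Part 2 allows $N$ to be fixed and the scores of different modules to be strongly correlated.

## 7 Recovery with comparable dimensions

When $M$ and $N$ have the same order, the original objective needs neither random loadings nor orthogonality. Call components with unit vectors $g_a,f_a$ *$\delta$-independent* if each of the matrices
$$[\,g_{ai}:i\in R_a\,],\quad i=1,\dots,I,\qquad\qquad[\,f_{aj}:j\in C_a\,],\quad j=1,\dots,J,$$
has full column rank and least singular value at least $\delta$. This quantifies the linear independence conditions of Lock et al. (2022) and Lock (2024).

**Theorem 7.** *Let $N\to\infty$ with $\delta\le M/N\le1/\delta$. Let $E$ have independent standard normal entries, and let the components of $S$ be nonrandom and $\delta$-independent.*

1. *There is a constant $C_0=C_0(I,J,r,\delta)$ such that, if all $\lambda_a\ge C_0\sqrt N$, then with probability tending to one every solution has $\hat r_k=r_k$ for all $k$.*
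2. *If $\min_a\lambda_a/\sqrt N\to\infty$, then $\|\hat S-S\|_F^2=\sum_kr_k(m_k+n_k)+o_P(N)$.*
3. *If in addition the Gram matrices of the $g_a$ and of the $f_a$ tend to $\mathbf I$, then the principal angles between the fitted and true column spaces of each module tend to zero in probability. The same holds for row spaces.*

The order $\sqrt N$ is optimal, since a random rank-one signal of strength $c\sqrt N$ cannot be detected consistently when $c$ is small (Onatski et al., 2013). The error in part 2 is, to first order, the number of free parameters in the true decomposition.

## 8 Conclusion and discussion

The EV-BIDIFAC objective selects the right modules in two broad regimes, and with many features it does so at the single-matrix threshold. Its weakness is the independence of loadings across modules. When $M$ is much larger than $N^2\log N$, the absence of a shared module from a solution is not evidence that shared signal is absent. The criterion $F^\circ$ removes this defect.

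Our results concern global minimizers. We do not show that the cyclic algorithm of Lock (2024) reaches one, although the proof of Theorem 3 applies to any of its outputs whose free energy is within $o(N\ell)$ of the minimum. The sharp constant in Theorem 7 remains open, as do extensions to estimated noise variances and missing data.

## Appendix A Proofs

### A.1 Proof of Proposition 2

Given a fit, put $x_b=\theta_b^2/(\theta_b^2+m_b)$ and $\sigma_b^2=1/(\theta_b^2+n_b)$. On the rows and columns of the module of $b$, take independent
$$U_b\sim\mathcal N(\theta_b\sqrt{x_b}\,u_b,\ x_b\mathbf I),\qquad V_b\sim\mathcal N(\theta_b\sigma_bv_b,\ \sigma_b^2\mathbf I), \tag{6}$$
with prior variances $\theta_b^2/m_b$ and $1/n_b$. Then $U_bV_b^T$ has mean $d_bu_bv_b^T$ and expected squared norm $\theta_b^2$, and twice the divergence is $\kappa(\theta_b)$. This gives (3).

In general, $F$ is $\|X-\hat S\|_F^2$ plus a separate term for each module. Minimizing over one module is therefore the problem of Proposition 1, applied to the residual from the other modules. Since $\gamma d=\theta^2$, the minimum value given there shows that the module's term equals $\sum_{b\in k}p_b$. This proves the stated properties of a solution.

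One cycle of such minimizations turns any $(q,\tau)$ into a fit with $\theta_b\ge\bar\theta_b$ without increasing $F$. These fits have bounded length, and those with $F\le\|X\|_F^2$ form a compact set. So the minimum is attained. ∎

### A.2 Proofs of Theorems 3 and 6

We first establish four lemmas. The rows of $X_{i\bullet}$ are independent with covariance $\Sigma_i=\mathbf I+\sum_{a:i\in R_a}s_af_af_a^T$, and after whitening they are isotropic and uniformly sub-Gaussian. Put $Z_i=\Sigma_i^{-1/2}W_i\Sigma_i^{-1/2}-\mathbf I$. For $x\le\sqrt M$, Theorem 4.6.1 of Vershynin (2018) gives $\|Z_i\|\le C(\sqrt N+x)/\sqrt M$ with probability at least $1-2e^{-x^2}$. Hence, with probability tending to one,
$$\max_i\|Z_i\|\le\nu\eta,\qquad\nu=C\ell^{-1/4}\to0 .$$
We work on this event in Sections A.2 and A.3.

For a list of length $\hat r$, let $D_i=\sum_\mu\phi(\mu)$, where $\phi(\mu)=\mu-1-\log\mu$ and $\mu$ runs over the eigenvalues of $\hat\Sigma_i^{-1}\Sigma_i$. Then
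$$L(\hat\Sigma)-L(\Sigma)=\sum_iM_i\big\{D_i+\operatorname{tr}[(\Sigma_i^{1/2}\hat\Sigma_i^{-1}\Sigma_i^{1/2}-\mathbf I)Z_i]\big\}.$$
At most $r+\hat r$ of these eigenvalues differ from one. Maximizing over $\mu$ shows that $\eta|\mu-1|\le\phi(\mu)+\eta^2$ when $\eta\le1/2$. Since $M\eta^2=N\ell$,
$$\Big|L(\hat\Sigma)-L(\Sigma)-\sum_iM_iD_i\Big|\le\nu\sum_iM_iD_i+\nu(r+\hat r)N\ell. \tag{7}$$

Let $B_i$ be the matrix indexed by the components with $i\in R_b$ that has zero diagonal and off-diagonal entries $[t_bt_{b'}/\{(1+t_b)(1+t_{b'})\}]^{1/2}v_b^Tv_{b'}$. Sylvester's determinant identity and $\operatorname{tr}B_i=0$ give
$$Q=-\sum_iM_i\log\det(\mathbf I+B_i)=\sum_iM_i\operatorname{tr}\phi(\mathbf I+B_i)\ge0. \tag{8}$$

**Lemma 8.** *(i) For any fit, $F\ge F^\circ+Q$ with weights $t_b=\theta_b^2/(m_b+n_b+m_bn_b/\theta_b^2)$.*

*(ii) For any list of bounded length, with at most $\min(m_k,n_k)$ members in module $k$ and $W_i\preceq2\hat\Sigma_i$ for all $i$, we have $\min F\le F^\circ+Q+O(N)$.*

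*Proof.* For a row $x$ of $X_{i\bullet}$, ridge regression gives
$$\min_z\Big\{\Big\|x-\sum_{b:\,i\in R_b}z_bv_b\Big\|^2+\sum_{b:\,i\in R_b}z_b^2/t_b\Big\}=x^T\hat\Sigma_i^{-1}x,$$
with minimizer $z_b=t_bv_b^T\hat\Sigma_i^{-1}x$. In (i) we have $\theta_b^2-d_b^2=d_b^2/t_b$ and $\theta_b^2\ge m_bt_b$. Summing the identity over rows and using (3) proves (i).

For (ii), take all entries independent and normal under $q$. Give the entries of $U_b$ the ridge means, variance $t_b/(1+t_b)$ and prior variance $t_b$. Give $V_b$ mean $v_b$, variance $1/(m_bt_b)$ and prior variance $1/n_b+1/(m_bt_b)$. Direct substitution yields
$$F=F^\circ+Q+\sum_b\frac{n_b}{m_bt_b}E_q\|U_b\|^2.$$
Here $\|E_qU_{bi}\|^2\le2M_it_b^2\,v_b^T\hat\Sigma_i^{-1}v_b\le2M_it_b$, so $E_q\|U_b\|^2\le3m_bt_b$. ∎

For a solution, $\theta_b^4>m_bn_b$. The weights in (i) therefore satisfy $t_b\ge c\sqrt{N/M}$ and $m_bt_b\sim\theta_b^2$.

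**Lemma 9.** *For large $M/N$, $F^\circ$ has a minimizer, and every minimizer has all $t_b\ge c\sqrt{N/M}$.*

*Proof.* As a function of one weight $t=t_b$, the criterion is a constant plus
$$\sum_{i\in R_b}M_i\Big\{\log(1+tx_i)-\frac{ty_i}{1+tx_i}\Big\}+n_b\log(t+n_b/m_b),$$
where $0<x_i\le1$ and $y_i\ge0$. At a positive minimizer the first derivative vanishes, so $\sum_iM_iy_i/(1+tx_i)^2\le2m_b$. The second derivative is nonnegative, so $n_b/(t+n_b/m_b)^2\le4m_b$. This gives the lower bound.

Among lists of at most a given length a minimizer exists by compactness, and the bound applies to it. Each of its components then has a penalty bounded away from zero, while $0\le L\le F^\circ\le\|X\|_F^2$. Its length is thus bounded independently of the given length, which proves existence. ∎

**Lemma 10.** *Put $L_0=L(\Sigma)+\sum_an_a\log(1+s_a/\eta)$. Uniformly over lists with all $t_b\ge c\sqrt{N/M}$,*
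$$F^\circ-L_0\ge(1-o(1))\Big\{\sum_iM_iD_i+\frac\ell2\sum_bn_b\Big\}-o(N\ell).$$

*Proof.* The bound on $t_b$ gives
$$\log(1+m_bt_b/n_b)\ge\ell/2-C+\log(1+t_b/\eta). \tag{9}$$
Let $H_j=\eta^{-1}\sum_as_af_{aj}f_{aj}^T$ and $\hat H_j=\eta^{-1}\sum_bt_bv_{bj}v_{bj}^T$. Let $w\ge0$ be least such that $\Sigma_i\preceq(1+\eta w)\hat\Sigma_i$ for all $i$. Restricting to column set $j$ and summing over $i$ gives
$$\mathbf I+H_j\preceq I(1+w)(\mathbf I+\hat H_j).$$
The matrix $H_j$ has rank at most $r$, so we compare only the leading eigenvalues. With Hadamard's inequality and the lower bound on $\Gamma_j$, this yields
$$\begin{aligned}\sum_{b:\,j\in C_b}\log(1+t_b/\eta)&\ge\log\det(\mathbf I+\hat H_j)\\&\ge\log\det(\mathbf I+H_j)-r\log\{I(1+w)\}\\&\ge\sum_{a:\,j\in C_a}\log(1+s_a/\eta)-C(1+w).\end{aligned}$$
Multiply by $N_j$ and sum over $j$ to get
$$\sum_bn_b\log(1+t_b/\eta)\ge\sum_an_a\log(1+s_a/\eta)-CN(1+w).$$
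If $w\ge1$, convexity gives $\max_iD_i\ge\phi(1+\eta w)\ge c\,w\eta^2$. Hence $Nw\le N+C\ell^{-1}\sum_iM_iD_i$ in every case. Combining this with (7) and (9) proves the lemma. ∎

The fourth lemma is a linked version of the Eckart–Young theorem. For positive weights $\alpha_i$ and $\beta_j$, write $\alpha_a=\sum_{i\in R_a}\alpha_i$ and $\beta_a=\sum_{j\in C_a}\beta_j$, and define $\beta_b$ likewise.

**Lemma 11.** *For each $j$, let $\{e_{aj}:j\in C_a\}$ be orthonormal in a Euclidean space $\mathcal H_j$. Put $e_a=\sum_{j\in C_a}(\beta_j/\beta_a)^{1/2}e_{aj}\in\bigoplus_j\mathcal H_j$. Given $h_a\ge0$ and finitely many $z_b\in\bigoplus_{j\in C_b}\mathcal H_j$, possibly zero, set*
$$A_i=\sum_{a:\,i\in R_a}h_ae_ae_a^T,\qquad\hat A_i=\sum_{b:\,i\in R_b}z_bz_b^T.$$
*Then*
$$\sum_i\alpha_i\|A_i-\hat A_i\|_F^2+\sum_b\beta_b\ \ge\ \sum_a\min(\alpha_ah_a^2,\beta_a). \tag{10}$$
*Suppose equality holds. After a rotation among the $e_a$ that have the same module and the same $h_a$, there is a set $\mathcal A$ containing every $a$ with $\alpha_ah_a^2>\beta_a$ and none with $\alpha_ah_a^2<\beta_a$, such that for every $k$*
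$$\#\{b\in k\}=\#(\mathcal A\cap k),\qquad\sum_{b\in k}z_bz_b^T=\sum_{a\in\mathcal A\cap k}h_ae_ae_a^T.$$

*Proof.* Let $\Pi_j$ project onto the span of the $z_{bj}$. Put $\Pi=\bigoplus_j\Pi_j$ and $w_a=\|\Pi e_a\|^2$. Since $\hat A_i=\Pi\hat A_i\Pi$,
$$\|A_i-\hat A_i\|_F^2=\|\Pi A_i\Pi-\hat A_i\|_F^2+\|\Pi A_i\Pi^\perp\|_F^2+\sum_{a:\,i\in R_a}h_a^2(1-w_a).$$
Also
$$\sum_b\beta_b\ge\sum_j\beta_j\operatorname{tr}\Pi_j\ge\sum_j\beta_j\sum_{a:\,j\in C_a}\|\Pi_je_{aj}\|^2=\sum_a\beta_aw_a.$$
The left side of (10) is thus at least $\sum_a\{\alpha_ah_a^2(1-w_a)+\beta_aw_a\}$, which proves (10).

Under equality, $\Pi$ commutes with every $A_i$. It therefore preserves their joint eigenspaces, which for $h_a>0$ are spanned by the $e_a$ with given $R_a$ and $h_a$. It also commutes with the projection onto each $\mathcal H_j$. The compression of that projection to a joint eigenspace is diagonal, with entries $(\beta_j/\beta_a)1\{j\in C_a\}$, and these entries determine $C_a$. So $\Pi$ preserves the span of the $e_a$ with given module and given $h_a>0$.

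Rotate within each such span so that $\Pi e_a\in\{0,e_a\}$. This preserves the hypotheses. If $h_a=0$, equality already forces $w_a=0$. The set $\mathcal A=\{a:w_a=1\}$ then has the stated inclusions, and
$$\hat A_i=\sum_{a\in\mathcal A:\,i\in R_a}h_ae_ae_a^T,\qquad\sum_b\beta_b=\sum_{a\in\mathcal A}\beta_a. \tag{11}$$

Each $z_b$ lies in the range of $\hat A_i$ for all $i\in R_b$, and it vanishes outside $C_b$. Hence $z_b=\sum_{a\in\mathcal A}O_{ab}\sqrt{h_a}\,e_a$, where $O_{ab}\ne0$ implies $b\preceq a$. By (11), $O$ has full row rank, so there is an injection $a\mapsto b(a)$ with $b(a)\preceq a$. The second identity in (11) forces this map to be a bijection with $C_{b(a)}=C_a$. The bound $\operatorname{rank}\hat A_i\le\#\{b:i\in R_b\}$ then forces $R_{b(a)}=R_a$.

Finally, by (11), the square submatrix of $O$ on the components containing row set $i$ is orthogonal. It is also block triangular with respect to modules, so it is block diagonal. Every nonzero entry of $O$ belongs to one of these submatrices. This gives the last identity. ∎

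*Proof of Theorems 3 and 6.* Consider the list of true pairs $(f_a,s_a)$ with $m_as_a^2>n_a\ell$. In Theorem 6(2) this list omits nothing. In the other cases the omitted scores are asymptotically orthogonal, and $\phi(1+x)\le x^2/2$ for $x\ge0$. So $D_i\le\frac12\sum s_a^2+o(\eta^2)$, where the sum is over omitted components with $i\in R_a$. Moreover,
$$\log(1+m_as_a/n_a)\le\log(1+s_a/\eta)+\ell/2+O(\log\ell).$$
By (7), this list has
$$F^\circ-L_0\le\frac12\sum_a\min(m_as_a^2,n_a\ell)+o(N\ell). \tag{12}$$
Under the hypotheses of Theorem 3 it also has $Q=o(N\ell)$, by (8), and $W_i\preceq(1+o(1))\hat\Sigma_i$. Lemma 8 then shows that (12) holds for the list associated with any solution. In Theorem 6 it holds for any minimizer of $F^\circ$.

For either of these fitted lists, Lemma 10 shows that $\hat r$ is bounded, that $D_i=O(\eta^2)$, and that
$$\sum_i\frac{M_i}M\frac{2D_i}{\eta^2}+\sum_b\frac{n_b}N\le\sum_a\min\Big(\frac{m_a}M\frac{s_a^2}{\eta^2},\frac{n_a}N\Big)+o(1). \tag{13}$$
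In particular, $2D_i=(1+o(1))\|\Sigma_i^{-1/2}(\hat\Sigma_i-\Sigma_i)\Sigma_i^{-1/2}\|_F^2$.

We now reduce all strengths to a common scale. Put $h_a=\min(s_a/\eta,\,2\delta^{-3/2})$. For each $j$, choose an orthonormal basis $\{e_{aj}\}$ of the span of the $f_{aj}$. Let $\Lambda_j$ send $(n_a/N_j)^{1/2}f_{aj}$ to $(\eta h_a/s_a)^{1/2}e_{aj}$ and act as the identity on the orthogonal complement. Put $\Lambda=\bigoplus_j\Lambda_j$ and $z_b=(t_b/\eta)^{1/2}\Lambda v_b$. In the notation of Lemma 11, with $\beta_j=N_j/N$,
$$\Lambda\Sigma_i\Lambda^T=\Lambda\Lambda^T+\eta A_i,\qquad\Lambda\hat\Sigma_i\Lambda^T=\Lambda\Lambda^T+\eta\hat A_i.$$
Let $\omega=\delta^2$ in Theorem 6(2), and $\omega=1$ otherwise. Then $\|\Lambda\Sigma_i\Lambda^T\|^2\le\omega^{-1}+o(1)$, and so
$$\omega\|A_i-\hat A_i\|_F^2\le(1+o(1))\,2D_i/\eta^2. \tag{14}$$

The $z_b$ are therefore bounded. Any sequence has a subsequence along which the fitted modules are constant and along which $M_i/M$, $N_j/N$, the $h_a$ and all inner products within column sets converge. Realize the limiting inner products in fixed Euclidean spaces, and take $\alpha_i=\omega\lim M_i/M$.

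A truncated $h_a$ has $\alpha_ah_a^2\ge4>\beta_a$. In Theorem 6(2) every $h_a$ is truncated, by (2). Thus in all cases (13) and (14) give equality in (10) for the limit. When $\omega=1$ and $h_a$ is not truncated, (2) gives $\alpha_ah_a^2/\beta_a=\lim(\lambda_a/\bar\theta_a)^4$. Lemma 11 now yields the assertions about $\hat r_k$.

For (5), apply $\Lambda^{-1}$ on both sides of the last identity of Lemma 11, and use $\eta\|\Lambda^{-1}\|^2\le C(\eta+\max_as_a)$. If any component is retained, this bound is $O(\max_as_a)$. If none is, both sums in (5) are empty. The sequence was arbitrary, so both theorems follow. ∎

### A.3 Proofs of Theorem 4 and Corollary 5

The hypothesis implies $\rho\to0$. For each $i$, assign the eigenvectors of $\Sigma_i-\mathbf I$ with nonzero eigenvalues to the module $(\{i\},\{1,\dots,J\})$, using the eigenvalues as weights. This list has $\hat\Sigma_i=\Sigma_i$, $Q=0$ and length $\bar r=\sum_a|R_a|$. By Lemma 8 and (7), any solution satisfies
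$$(1-\nu)\sum_iM_iD_i+Q+\sum_b\Big\{n_b\log\Big(1+\frac{m_bt_b}{n_b}\Big)-\nu N\ell\Big\}\le\bar rN\log\frac{Ms}N+o(N\ell). \tag{15}$$
Each term in braces is at least $n_b\ell/3$. Using (8), we conclude that
$$\|\hat\Sigma_i-\Sigma_i\|_F=O(s\rho),\qquad\|B_i\|_F=O(\rho),\qquad t_b=O(s). \tag{16}$$

*Part 1.* Suppose all ranks are correct. Let $G_i$ and $\hat G_i$ have columns $\sqrt{s_a}f_a$ and $\sqrt{t_b}v_b$, over the components containing row set $i$. They have equally many columns, and the least singular value of $G_i$ is at least $c\sqrt s$. Lemma 5.4 of Tu et al. (2016) states that some orthogonal $O_i$ satisfies
$$\|\hat G_i-G_iO_i\|_F^2\le\frac{\|\hat G_i\hat G_i^T-G_iG_i^T\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(G_i)^2}.$$
By (16), the right side is $O(s\rho^2)$.

The entry $(O_i)_{ab}$ is $O(\rho)$ unless $b\preceq a$. Indeed, if $i'\in R_b\setminus R_a$, compare the expansions of $\sqrt{t_b}v_b$ given by $O_i$ and $O_{i'}$. If $j\in C_a\setminus C_b$, restrict the expansion to column set $j$. In both cases the lower bound on the Gram matrices gives the claim.

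Thus $O_i$ is block triangular up to $O(\rho)$. When an orthogonal matrix is split into two square diagonal blocks, its two off-diagonal blocks have equal Frobenius norm. So $O_i$ is block diagonal up to $O(\rho)$. By (16), the off-diagonal entries of $\hat G_i^T\hat G_i$ are $O(s\rho)$. The entries of $G_i^TG_i$ between different modules are therefore $O(s\rho)$ as well. This gives $f_a^Tf_{a'}=O(\rho)$, a contradiction.

*Part 2.* Let $f_0$ be the shared score and $f_1$ the specific score. Call $b$ *large* if $t_b\ge c's$, for a small constant $c'$. The matrix $\Sigma_1-\mathbf I$ has two eigenvalues of order $s$, and $\Sigma_2-\mathbf I$ has one. Scores within a module are orthonormal, so the components that are not large contribute at most $2c's$ to $\hat\Sigma_i$ in norm. By (16), at least two large components contain row set 1, and at least one contains row set 2.

For a large $b$ and $i\in R_b$, the bound on $B_i$ and orthonormality within modules give $(\hat\Sigma_i-\mathbf I)v_b=t_bv_b+O(s\rho)$. Hence
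$$(\Sigma_i-\mathbf I)v_b=t_bv_b+O(s\rho).$$
Suppose $b$ is shared. The equation for $i=2$ gives $v_b=\pm f_0+O(\rho)$, and the difference of the two equations gives $f_1^Tv_b=O(\rho)$. Then $f_0^Tf_1=O(\rho)$, a contradiction.

So there are two large components specific to the first matrix and one specific to the second. They account for the right side of (15), where $\bar r=3$, up to $o(N\ell)$. A fourth component would add at least $N\ell/3$, so there is none. ∎

*Proof of Corollary 5.* Condition on the true score vectors $V_a$. Then (1) holds with $f_a=V_a/\|V_a\|$ and $s_a=\tau_{u,a}^2\|V_a\|^2$, where $\tau_{u,a}^2$ is the prior variance of the loadings. We have $\Gamma_j\to\mathbf I$ in probability and $f_a^Tf_{a'}=O_P(N^{-1/2})$. If $M=o(N^2\log N)$, then $N\eta^2\to\infty$, and Theorem 3 applies.

In part 2, $\lambda_a/\bar\theta_a\to\infty$, which gives the first limit. For two components with a common block, $\sqrt Nf_a^Tf_{a'}$ is asymptotically normal with variance bounded away from zero. If $M/(N^2\log N)\to\infty$, then $N\rho^2\to0$, and Theorem 4 gives the second limit. ∎

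### A.4 Proof of Theorem 7

We use three lemmas. Let $T$ be the tangent space at the true decomposition:
$$T=\Big\{\sum_a(\xi_af_a^T+g_a\xi_a'^T):\ \xi_a,\ \xi_a'\text{ vanish outside the rows and the columns of }a\text{, respectively}\Big\}.$$
Its elements have rank at most $2r$. Let $P_T$ be the orthogonal projection onto $T$. Let $\Pi$ and $\Pi'$ be the block diagonal projections onto the spans of all the $g_{ai}$ and all the $f_{aj}$.

The first lemma shows that the error of the mean-field approximation acts as a penalty on components fitted to noise.

**Lemma 12.** *Let $P$ be the identity or the projection onto $T^\perp$. On an event of probability at least $1-1/N$, the following holds. Take any fit with sum $\tilde S$, length $\tilde r\le CN$, all $\theta_b\ge c\sqrt N$, and $\sum_bp_b\le CN\tilde r$. Let $Y_b$ equal $\Pi^\perp(E-\tilde S)\Pi'^\perp$ on the module of $b$ and zero elsewhere. Then*
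$$\|P(E-\tilde S)\|_F^2-\|PE\|_F^2+\sum_bp_b\ \ge\ c'\sum_b\frac{\|Y_b\|_F^2}{\theta_b^2+n_b}-C'(\tilde r+1)\log N. \tag{17}$$
*The constants $c',C'$ depend on $c,C$, but the event does not.*

*Proof.* For each list of $\tilde r$ modules and positive integers $l_b$, let $\pi$ be the normal prior with variances $l_b/m_b$ and $1/n_b$. Give it weight $2^{-\tilde r-1}\prod_b(2Kl_b^2)^{-1}$. These weights sum to at most one.

For fixed $A$, the variable $\exp(\langle PE,A\rangle-\|PA\|_F^2/2)$ has mean one. By Markov's inequality, with probability at least $1-1/N$, the weighted sum of its integrals over $A=UV^T$ under these priors is at most $N$. Take $l_b=\lceil\theta_b^2\rceil$, so that $\sum_b\log l_b=O(\tilde r\log N)$. The Gibbs variational inequality then gives, for every law $q$,
$$\mathcal J(q):=E_q\|P(E-UV^T)\|_F^2-\|PE\|_F^2+2\,\mathrm{KL}(q\,\|\,\pi)\ge-C'(\tilde r+1)\log N. \tag{18}$$
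For the law (6), $\mathcal J$ is at most the left side of (17) plus $O(\tilde r)$.

We lower $\mathcal J$ by correlating $U$ with $V$. Let $\bar u_b,\bar v_b$ be the means in (6), and put $\zeta_b=V_b-\bar v_b$. Replace $U_b$ by $U_b+\epsilon Y_b\zeta_b$. Given $V$ this is a translation, so the entropy is unchanged.

Put $w=\sum_b\sigma_b^2\|Y_b\|_F^2$. The divergence increases by $O(\epsilon^2w)$. The matrices $Y_b\zeta_bV_b^T$ are independent with means $\sigma_b^2Y_b$, and $\tilde r\sigma_b^2=O(1)$. Hence
$$E_q\Big\|\sum_bY_b\zeta_bV_b^T\Big\|_F^2\le\tilde r\sum_b\sigma_b^4\|Y_b\|_F^2+\sum_bE_q\big(\|Y_b\zeta_b\|^2\|V_b\|^2\big)=O(w).$$
Odd moments of $\zeta_b$ vanish, so the term of $\mathcal J$ that is linear in $\epsilon$ is
$$-2\epsilon\sum_b\Big\{\sigma_b^2\langle P(E-\tilde S),Y_b\rangle-E_q\langle P(\bar u_b\zeta_b^T),\,Y_b\zeta_b\bar v_b^T\rangle\Big\}.$$
Since $Y_b\perp T$, the first inner product is $\|Y_b\|_F^2$.

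In the second, we may replace $\bar u_b\zeta_b^T$ by $\bar u_b\zeta_b^T\Pi'^\perp$, because $Y_b\zeta_b$ is independent of $\Pi'\zeta_b$. Right multiplication by $\Pi'^\perp$ is an orthogonal projection that preserves $T$, so it commutes with $P_T$. Elements of $T\Pi'^\perp$ have columns in the range of $\Pi$, while $\Pi Y_b=0$. We may therefore drop $P$. The expectation is then $\sigma_b^2\bar u_b^TY_b\bar v_b$, which is at most $\frac12\sigma_b^2\|Y_b\|_F^2+\frac12$.

Altogether $\mathcal J$ changes by at most $-\epsilon w+\epsilon\tilde r+O(\epsilon^2w)$. Take $\epsilon$ to be a small constant and apply (18). ∎

We now work on the event that Lemma 12 holds for both choices of $P$, that $\|E\|\le C\sqrt N$, and that $\|E_{ij}\|_F^2\ge M_iN_j/2$ for all $i,j$. Its probability tends to one uniformly in $S$.

Consider any sequence of signals, noise matrices in this event, and solutions, with $N\to\infty$ and $\min_a\lambda_a/\sqrt N\to\infty$. It suffices to prove the conclusions along a subsequence. This also gives part 1: if no $C_0$ worked, there would be such a sequence with the wrong ranks throughout.

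**Lemma 13.** *The total rank $\hat r$ is bounded, and $\|\hat S-S\|_F=O(\sqrt N)$. Along a subsequence, every fitted component is either strong, with $d_b/\sqrt N\to\infty$, or weak, with $d_b=O(\sqrt N)$. The strong components are $c$-independent for some $c>0$.*

*Proof.* Put $\Delta=\hat S-S$ and $\psi(x)=\log(1+x/\sqrt N)$. If $\theta_b\ge c\sqrt N$, then $d_b\asymp\theta_b$ and $0\le\theta_b^2-d_b^2\le m_b+n_b$. Thus
$$p_b=2(m_b+n_b)\psi(d_b)+O(N),\qquad p_b\asymp N\psi(d_b).$$
Let $p^*$ be the total penalty of the true components, regarded as a fit. Optimality gives
$$\|E-\Delta\|_F^2-\|E\|_F^2+\sum_bp_b\le p^*. \tag{19}$$

Fix a row set $i$, and suppose $r'$ true components contain it. Let $\mathcal B_i$ consist of the $r'$ largest fitted components containing it, or of all of them if there are fewer. Let $\lambda_{(h)}$ and $d_{(h)}$ be the $h$th largest true and fitted strengths among components containing $i$, with missing values read as zero.

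The $h$th singular value of $S_{i\bullet}$ is at least $\delta^2\lambda_{(h)}$. That of $\hat S_{i\bullet}$ is at most $Kd_{(h)}$, by orthonormality within modules. Weyl's inequality gives $\delta^2\lambda_{(h)}\le Kd_{(h)}+\|\Delta\|$, and so
$$\sum_{b\in\mathcal B_i}\psi(d_b)\ge\sum_{a:\,i\in R_a}\psi(\lambda_a)-C-r\psi(\|\Delta\|). \tag{20}$$
The same holds for column sets. Let $\mathcal B$ be the union of these $I+J$ sets, which has bounded size. Summing (20) with weights $2M_i$ and $2N_j$ and substituting in (19) gives
$$\|E-\Delta\|_F^2-\|E\|_F^2+\sum_{b\notin\mathcal B}p_b\le CN\{1+\psi(\|\Delta\|)\}. \tag{21}$$
Since $|\langle E,\Delta\rangle|\le C\{N(\hat r+r)\}^{1/2}\|\Delta\|_F$, it follows that
$$\|\Delta\|_F^2+\sum_{b\notin\mathcal B}p_b\le CN(\hat r+1). \tag{22}$$

Suppose $\hat r\to\infty$ along a subsequence. Number the components outside $\mathcal B$ so that $d_1\ge d_2\ge\cdots$. By (22) and the growth of the harmonic series, some $h\le\sqrt{\hat r}$ has $h\psi(d_h)\le C\hat r/\log\hat r$. Let $S_h$ be the sum of the components numbered $h$ and above. Then $\Delta-S_h$ has rank $O(h)$ and norm at most $C\sqrt{N\hat r}+Kd_h$.

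Write each term $xuv^T$ in the SVD of $\Delta-S_h$ as $(x+\sqrt N)uv^T+\sqrt N(-u)v^T$, and assign both pieces to the module covering all of $X$. Their total penalty is at most $CNh\{\log\hat r+\psi(d_h)\}=o(N\hat r)$. Together with the components of $S_h$, they form a fit with sum $\Delta$. Lemma 12, with $P$ the identity, and (21) give
$$\sum_{b\ge h}\frac{\|Y_b\|_F^2}{\theta_b^2+n_b}=o(N\hat r). \tag{23}$$
Here $Y_b$ differs by a matrix of bounded rank from the restriction of $X-\hat S$ to the module of $b$.

By (22), at least $\hat r/2$ of the components in (23) have $\theta_b\le C\sqrt N$, and some module $k$ contains at least $\hat r/(2K)$ of those. We claim that $X-\hat S$ has at least $cN$ singular values above $c\sqrt N$ on this module. Our two norm bounds imply that $E$ has this property. If $\hat r\le c'N$ for a small constant $c'$, the claim follows because $\operatorname{rank}\Delta\le\hat r+r$. Otherwise it follows from Proposition 2, because
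$$\gamma(\theta_b)-d_b\ge\frac{m_b+n_b}{\gamma(\theta_b)}\ge c\sqrt N$$
for each of the components just selected. Hence $\|Y_b\|_F^2\ge cN^2$ for these components, which contradicts (23).

So $\hat r$ is bounded. Then (22) gives $\|\Delta\|_F=O(\sqrt N)$, and (19) gives $\sum_bp_b\le p^*+O(N)$. Consider the differences
$$\sum_{b:\,i\in R_b}\psi(d_b)-\sum_{a:\,i\in R_a}\psi(\lambda_a)$$
and their analogues for column sets. They are bounded below by (20), and their weighted average is bounded above. Each is therefore $O(1)$.

By (20), the components containing $i$ that lie outside $\mathcal B_i$ are weak. By Weyl's inequality, $\mathcal B_i$ has $r'$ members, all strong. Also $\prod_{b\in\mathcal B_i}d_b\asymp\prod_{a:i\in R_a}\lambda_a$.

Let $S'$ be the sum of the strong components. Since $\|S'-S\|=O(\sqrt N)$, the product of the $r'$ nonzero singular values of $S'_{i\bullet}$ is at least $c\prod_{a:i\in R_a}\lambda_a$. It is at most $\prod_{b\in\mathcal B_i}d_b$ times the product of the singular values of $[u_{bi}:b\in\mathcal B_i]$. The columns of that matrix have norm at most one, so its least singular value is bounded below. Column sets are treated in the same way. ∎

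Write $\hat S=S'+S''$ for the strong and weak parts, with total penalties $p'$ and $p''$. In the next lemma $b$ ranges over strong components.

**Lemma 14.** *Module $k$ contains exactly $r_k$ strong components, and $S'-S$ is within $o(\sqrt N)$ of $T$ in Frobenius norm. For any $A\in T$ with $\|A\|_F=O(\sqrt N)$, some fit of length $r$ has sum $S+A+o(\sqrt N)$ and penalty $\min(p',p^*)+o(N)$.*

*Proof.* Let $f_a^+$ be the dual basis of the $f_a$ in their span, which is bounded by independence. Put $\Phi_{ba}=d_bv_b^Tf_a^+/\lambda_a$. Applying $S-S'$ to $f_a^+$ gives
$$g_a=\sum_b\Phi_{ba}u_b+O(\sqrt N/\lambda_a).$$
By Lemma 13, $\Phi$ is bounded. Restricting to a row set outside $R_a$ shows that $\Phi_{ba}=O(\sqrt N/\lambda_a)$ unless $R_b\subseteq R_a$.

Now interchange the two lists, and also rows with columns. The same argument shows that $v_b^Tf_a^+=O(\sqrt N/d_b)$ unless $C_a\subseteq C_b$. Hence $\Phi_{ba}=O(\sqrt N/\lambda_a)$ unless $b\preceq a$. Together with the transposed statement, this gives
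$$g_a=\sum_{b\preceq a}\Phi_{ba}u_b+\epsilon_a,\qquad f_a=\sum_{b\succeq a}\Psi_{ba}v_b+\epsilon_a', \tag{24}$$
with bounded coefficients. The errors have norm $O(\sqrt N/\lambda_a)$ and are supported on the rows and columns of $a$. The same statements hold with the two lists interchanged.

Both coefficient matrices in (24) have full column rank for large $N$, and by symmetry the lists have equal length. So there is a bijection with $b(a)\preceq a$, and another with $b(a)\succeq a$. The function $|R_k|-|C_k|$ is strictly increasing for $\preceq$. Summing it over each list shows that both bijections preserve modules.

Let $T'$ be the tangent space of the strong components. Write (24) as $g_a=\tilde g_a+\epsilon_a$ and $f_a=\tilde f_a+\epsilon'_a$. Then
$$\lambda_ag_af_a^T=\lambda_ag_a\tilde f_a^T+\lambda_a\tilde g_a\epsilon_a'^T+\lambda_a\epsilon_a\epsilon_a'^T.$$
The order relations in (24) place the first two terms in $T'$. The last has norm $O(N/\lambda_a)=o(\sqrt N)$. Since $S'\in T'$, the difference $S-S'$ is within $o(\sqrt N)$ of $T'$, and by symmetry it is within $o(\sqrt N)$ of $T$.

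Next, every $A\in T$ has a representation with $\|\xi_a\|,\|\xi_a'\|\le C\|A\|_F$. To see this, apply block diagonal changes of coordinates, bounded and with bounded inverses, that turn the $g_{ai}$ and the $f_{aj}$ into distinct coordinate vectors. The map from $(\xi,\xi')$ to $A$ then splits as an orthogonal direct sum. One summand acts on the distinguished coordinates, and there is one injective summand for each other row or column. Only finitely many different summands occur, so the least nonzero singular value is bounded below. The same holds for $T'$. This description also gives
$$\dim T=\sum_a(m_a+n_a)-O(1). \tag{25}$$

Substituting (24) in such a representation shows that $A$ is within $o(\sqrt N)$ of $T'$. Therefore
$$S+A-S'=\sum_b(\xi_bv_b^T+u_b\xi_b'^T)+o(\sqrt N),\qquad\|\xi_b\|,\|\xi_b'\|=O(\sqrt N).$$
The components $(d_bu_b+\xi_b)(v_b+\xi'_b/d_b)^T$ have sum $S+A+o(\sqrt N)$ and strengths $(1+o(1))d_b$. For any strong component,
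$$p_b=(m_b+n_b)(1+2\log d_b)-m_b\log m_b-n_b\log n_b+o(N), \tag{26}$$
so their penalty is $p'+o(N)$. The same construction, started from the true components, gives penalty $p^*+o(N)$. ∎

*Proof of Theorem 7.* Let $P$ project onto $T^\perp$. Since $P_TE$ has bounded rank, $\|P_TE\|_F^2=\langle E,P_TE\rangle\le C\sqrt N\|P_TE\|_F$. A change to a residual of operator norm $O(\sqrt N)$ alters its sum of squares by $o(N)$, provided the change has bounded rank and norm $o(\sqrt N)$. Lemma 14, applied to $P_TE$, thus gives
$$\min F\le\|PE\|_F^2+\min(p',p^*)+o(N).$$
It also gives $S'-S=A+o(\sqrt N)$ for some $A\in T$, so that
$$\min F=\|P(E-S'')\|_F^2+\|P_T(E-S'')-A\|_F^2+p'+p''+o(N).$$
Subtracting,
$$\big\{\|P(E-S'')\|_F^2-\|PE\|_F^2+p''\big\}+\|P_T(E-S'')-A\|_F^2+(p'-p^*)_+\le o(N). \tag{27}$$

Suppose there is a weak component, and apply Lemma 12 to $S''$. Each $Y_b$ differs by bounded rank from a submatrix of $E$, so $\|Y_b\|_F^2\ge cN^2$. The term in braces is then at least $cN$, which contradicts (27). Hence $S''=0$, and Lemma 14 proves part 1.

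Now (27) gives $\hat S-S=P_TE+o(\sqrt N)$. The variable $\|P_TE\|_F^2$ is chi-squared with $\dim T$ degrees of freedom, so (25) proves part 2.

For part 3, let $g_a^+$ be the dual basis of the $g_a$, and put $\Phi'_{ab}=u_b^Tg_a^+$ and $\Psi'_{ab}=v_b^Tf_a^+$. By (24) with the lists interchanged, both matrices are block triangular up to $o(1)$, and $\Phi'\Phi=\mathbf I+o(1)$. Their columns have norm $1+o(1)$, because the true vectors are asymptotically orthonormal.

By definition $\Phi_{ba}\lambda_a=d_b\Psi'_{ab}$. Taking determinants of the diagonal blocks for module $k$ and using Hadamard's inequality gives
$$\frac{\prod_{a\in k}\lambda_a}{\prod_{b\in k}d_b}=(1+o(1))\,|\det\Phi'_{kk}|\,|\det\Psi'_{kk}|\le1+o(1).$$
But (27) gives $p'\le p^*+o(N)$, so by (26) every such ratio tends to one. The columns of $\Phi'_{kk}$ and $\Psi'_{kk}$ therefore have norms tending to one. Thus each $u_b$ and $v_b$ lies asymptotically in the true column and row space of its own module. The dimensions agree by part 1, which proves part 3. ∎
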